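\documentclass{article}
\usepackage[left=2.5cm,top=2cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dN}{\mathbb{N}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Ver}{\mathcal{V}}
\newcommand{\iseq}{\simeq}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Unit}{\mathsf{Unit}}
\newcommand{\Zero}{\mathsf{Zero}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Leq}{\mathsf{Leq}}
\newcommand{\Lett}{\mathsf{Let}}
\newcommand{\Goal}{\mathsf{Goal}}

\title{Instantiation of Integer Inequalities modulo Equations}
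\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instantiation schemes for SMT problems over the integers leave the ground arithmetic to a dedicated solver. We show that the ordering of the integers can itself be handled by instantiation. There is a fixed finite set of clauses, with auxiliary symbols, that has the following property. A ground problem of linear integer arithmetic is satisfiable if and only if, once the instances of these clauses by its own subterms are added, it is satisfiable modulo linear \emph{equations} over $\dZ$, the ordering being uninterpreted. For problems whose rational solutions are bounded, no arithmetic solver is needed at all. Whether the solver can be removed for all problems is left open; we show that this depends only on problems without inequalities. The main tool is a polynomial-time colouring, with $n$ colours, of tuples of constantly many words of length $n$, such that every set of more than $n$ words receives all colours.
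\end{abstract}

\section{Introduction}

An SMT solver decides ground formulas by combining a SAT solver with one dedicated procedure for each background theory. Instantiation is a way to avoid writing such a procedure. The theory is described by axioms, finitely many of their ground instances are added to the input, and the result is passed to a solver for a simpler theory. The most favourable case is that of \emph{local} theories and theory extensions \cite{GM02,Sof05}, for which it suffices to replace the variables of the axioms by terms that occur in the input.

This approach usually stops at arithmetic. Echenim and Peltier \cite{EP10} point to linear integer arithmetic, with its infinitely many axioms, as a theory that is out of reach of their generic scheme, and they design a scheme that works modulo this theory. The same division of labour is found in \cite{BMS06,GM09,EP13,HVW17}: quantifiers are removed by instantiation, and the remaining inequalities go to an integer programming procedure. Eager encodings dispense with this procedure, either by a possibly exponential elimination of variables \cite{Str02}, or by giving each unknown a number of bits that is computed from the whole input \cite{SB05}. Neither encoding consists of instances of fixed axioms by input terms.

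There are reasons to doubt that such axioms exist. A minimal inconsistent system of inequalities may have any number of unknowns, whereas an instance of an axiom mentions boundedly many. Scott and Suppes \cite{SS58} proved that the finite systems of comparisons between differences of real numbers have no finite universal axiomatization in their own vocabulary. Auxiliary predicates can simulate any NP computation once a successor relation on the input terms is available \cite{Fag74}. But universal axioms cannot require such a relation to exist, because they remain true when terms are deleted.

In this paper we construct a finite set of clauses $\Ax$ that nevertheless captures the ordering of the integers. Adding to a ground problem the instances of $\Ax$ by its subterms reduces linear integer arithmetic to linear Diophantine equations (Theorem \ref{th:main}). Systems of such equations are solvable in polynomial time \cite{KB79}, so the NP-hard part of integer programming is transferred to the boolean structure of the instances. If the rational solutions of the problem are bounded, then the same instances are complete modulo equality alone, and the bounds need not be explicit or known. We do not obtain this last statement for unbounded problems. The results are of a theoretical nature: the number of instances is polynomial, but the degree is very large.

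The obstacle above is overcome by an alternative. Tuples of input terms carry the digits of some numbers derived from their values. If the first $\ell$ digits take at most $\ell$ distinct values, then these digits are enough to detect every linear contradiction. Otherwise there are so many distinct digit strings that some tuple of input terms is bound to \emph{name} the number $\ell$, and this tuple serves as the address of the next digit. The second case requires an explicit Ramsey-type colouring (Theorem \ref{th:col}), a form of zero-error disperser with logarithmic entropy and logarithmically many output bits. The extractors of Li \cite{Li23} handle logarithmic entropy but output one bit, and those of \cite{Li15} output many bits but need polylogarithmic entropy. We know of no earlier construction with the parameters we need.

The paper is organized as follows. Section \ref{sec:prel} fixes the notation and states the results we import. The colouring is constructed in Section \ref{sec:col}, and used in Section \ref{sec:ver} to compile polynomial-time checks into clauses. Section \ref{sec:lab} defines the checks for arithmetic, and Section \ref{sec:main} proves that the resulting scheme is complete. We end with some applications.

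\section{Preliminaries}\label{sec:prel}

We consider an integer sort with the symbols $0,1,+,-,<$, and we write $\iseq$ for equality. A \emph{problem} is a finite set $S$ of ground clauses. It may contain other, uninterpreted, sorts, and uninterpreted function and predicate symbols of any profile. We denote by $T(S)$ the set of integer terms occurring in $S$, together with $0$ and $1$. If $\Ax$ is a set of clauses with integer variables, then $\Ax[S]$ is the set of ground clauses obtained by replacing these variables by terms of $T(S)$ in all possible ways. The auxiliary symbols of $\Ax$ are always assumed not to occur in $S$.

\begin{definition}
A model is \emph{equational} if the integer sort is interpreted by $\dZ$ and the symbols $0,1,+,-$ have their usual meaning; the symbol $<$ may denote any binary relation. It is a \emph{$\dZ$-model} if moreover $<$ is the usual ordering. A \emph{$\dQ$-model} is defined like a $\dZ$-model, with $\dQ$ in place of $\dZ$. A problem $S$ is \emph{bounded} if there is a number $B$ such that all terms of $T(S)$ have values in $[-B,B]$ in every $\dQ$-model of $S$.
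\end{definition}

The word \emph{model}, without qualification, refers to first-order logic with equality, all other symbols being uninterpreted.

Logarithms are in base $2$, and the letters of a word are indexed from $0$. A random variable has \emph{min-entropy} at least $k$ if each of its values has probability at most $2^{-k}$. Two random variables are \emph{$\varepsilon$-close} if the total variation distance between their distributions is at most $\varepsilon$. We use the three following results.

\begin{theorem}[Barak, Impagliazzo and Wigderson \cite{BIW06}]\label{th:biw}
For every $\delta>0$ there are a constant $b$ and a polynomial-time function $(\{0,1\}^d)^b\to\{0,1\}^d$ whose value on any $b$ independent random variables of min-entropy at least $\delta d$ is $2^{-\Omega(d)}$-close to uniform.
\end{theorem}

\begin{theorem}[Li {\cite[Theorem 1.10]{Li23}}]\label{th:li}
There is a constant $C$ such that, for $0<\varepsilon<1$, $d=C\log(N/\varepsilon)$ and $C\log(d/\varepsilon)\le k\le N$, there is a polynomial-time function $\mathrm{Ext}:\{0,1\}^N\times\{0,1\}^d\to\{0,1\}^{k/4}$ with the following property. Let $x,\sigma,R$ be independent, where $x$ has min-entropy at least $k$ and $\sigma,R$ are uniform. Then for every map $\theta:\{0,1\}^d\to\{0,1\}^d$ without fixed points,
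\[
(\mathrm{Ext}(x,\sigma),\mathrm{Ext}(x,\theta(\sigma)),\sigma)\quad\text{is $\varepsilon$-close to}\quad(R,\mathrm{Ext}(x,\theta(\sigma)),\sigma).
\]
\end{theorem}

A word $u$ of length $\ell\geq1$ is described by the facts $\mathsf{First}(0)$, $\mathsf{Last}(\ell-1)$, $\mathsf{Next}(i,i+1)$ for $i<\ell-1$, and $\mathsf{Q}_{u_i}(i)$ for $i<\ell$. The next statement is the usual simulation of Turing machines in Datalog, in which tuples of positions count time steps and tape cells (see, e.g., \cite{DEGV01}).

\begin{theorem}\label{th:datalog}
For every polynomial-time language there is a finite set of definite Horn clauses, without function symbols, constants or equality, from which the atom $\Goal$ is derivable on the description of a nonempty word exactly when this word is in the language. The predicates of the description do not occur in the conclusions of these clauses.
\end{theorem}

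\section{Colourings of tuples of words}\label{sec:col}

The goal of this section is to prove the following result.

\begin{theorem}\label{th:col}
Let $\Gamma$ be a finite alphabet and let $c\ge1$ be an integer. There are a constant $a$ and functions $f_n:(\Gamma^n)^a\to\{0,\ldots,n-1\}$, for $n\geq1$, computable in time polynomial in $n$, such that $f_n(X^a)=\{0,\ldots,n-1\}$ for every $X\subseteq\Gamma^n$ with $|X|^c>n$.
\end{theorem}

The hypothesis implies that $|X|\ge2$. For $n\le a$, we may therefore let $f_n$ count, modulo $n$, the arguments that differ from the first one. Since $a$ can be increased by adding unused arguments, we assume from now on that $n$ is larger than a suitable constant.

A \emph{sample} is a tuple of independent uniform elements of $X$, whose length is a constant depending only on $\Gamma$ and $c$. For any integer constant $C$, a tuple of $cC$ such elements has min-entropy at least $C\log n$, and can be written with $n^2$ bits. A long enough sample thus provides any constant number of independent variables of this kind. The functions defined below run in time polynomial in $n$ and do not depend on $X$; only their analysis does. All the fields involved have characteristic $2$ and polynomial size.

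We first produce many signs, almost all of which are nearly $4$-wise independent. Obtaining such sequences from non-malleable extractors is an idea of Chattopadhyay and Zuckerman \cite{CZ19}; see also \cite{CS16}.

\begin{lemma}\label{lm:signs}
There are functions $\xi_i$ from samples to $\{-1,1\}$, indexed by a set of size at least $n^{20}$, with the following property. For every $X$, all but at most $2n^4$ indices can be declared \emph{good}, in such a way that $|\Ex\prod_{i\in J}\xi_i|\le n^{-40}$ for every set $J$ of two or four good indices.
\end{lemma}

\begin{proof}
The indices are the elements of a field $\dF$ of size $D$, where $n^{20}\le D<2n^{20}$.

\emph{Seeds.} Let $y$ be a variable of $n^2$ bits and of min-entropy at least $\log D$, viewed as a polynomial over $\dF$ with coefficients in $\{0,1\}$. Two independent copies of $y$ agree on at most $1+n^2\le2n^2$ points on average. Declare $i$ good if they agree at $i$ with probability at most $n^{-2}$. At most $2n^4$ indices are not good. If $i$ is good, then $y(i)$ has min-entropy at least $\log n\geq(\log D)/21$, so Theorem \ref{th:biw} applies to independent copies of $y(i)$. The exclusive or of independent strings that are $\varepsilon_1$-close and $\varepsilon_2$-close to uniform is $2\varepsilon_1\varepsilon_2$-close to uniform. Hence, by adding and concatenating constantly many independent outputs, we obtain strings $U_i$ of any prescribed length $O(\log n)$ that are $\varepsilon$-close to uniform for all good $i$, where $\varepsilon$ is any prescribed constant power of $1/n$.

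\emph{Pairs of indices.} Apply Theorem \ref{th:li} with $N=n^2$. Take for $\varepsilon\le n^{-421}$ a constant power of $1/n$ small enough that $d>\log D$. Take $k=O(\log n)$ large enough for the theorem to apply, and for the output to range over a field $\dF'$ of size at least $n^{400}$. Let $x$ have min-entropy at least $k$ and be independent of the $U_i$. Give the $U_i$ length $d-\log D$, and set
\[
V_i=\mathrm{Ext}(x,(i,U_i)).
\]
For a seed $\sigma$, let $\Delta(\sigma)$ be the maximum, over $\sigma'\ne\sigma$, of the distance between $(\mathrm{Ext}(x,\sigma),\mathrm{Ext}(x,\sigma'))$ and $(R,\mathrm{Ext}(x,\sigma'))$. Choosing a maximizer for $\theta(\sigma)$ shows that the average of $\Delta$ is at most $\varepsilon$. Its average over the seeds that begin with $i$ is then at most $D\varepsilon$. So $\Ex\,\Delta(i,U_i)\le(D+1)\varepsilon\le n^{-400}$ when $i$ is good. For $i'\ne i$, the seeds $(i,U_i)$ and $(i',U_{i'})$ always differ. Conditioning on these seeds, we get:
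\begin{equation}\label{eq:pair}
(V_i,V_{i'})\text{ is $n^{-400}$-close to }(R,V_{i'})\quad\text{if $i$ is good and $i'\ne i$.}
\end{equation}

\emph{Quadruples of indices.} Let $(V_i),(V'_i),(V''_i)$ be obtained in this way from three disjoint parts of the sample. Let $\chi$ be a nontrivial additive character of $\dF'$, and set $\xi_i=\chi(V_iV'_iV''_i)$. It suffices to bound $\Ex\,\xi_i\xi_{i_1}\xi_{i_2}\xi_{i_3}$ when $i$ is good and $i_1,i_2,i_3\ne i$, since the choice $i_1=i_2=i_3$ covers the sets of size two.

Condition on $V_{i_1}$, $V'_{i_2}$ and $V''_{i_3}$. The three parts remain independent, and $\xi_{i_1},\xi_{i_2},\xi_{i_3}$ no longer depend on the first, second and third part respectively. By three applications of the Cauchy--Schwarz inequality, as in \cite{BNS92}, the eighth power of the conditional expectation is at most
\[
\Ex\,\chi\bigl((V_i+\tilde V_i)(V'_i+\tilde V'_i)(V''_i+\tilde V''_i)\bigr),
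\]
where a tilde denotes a conditionally independent copy. For six uniform variables, this quantity is the probability that one of the first two factors is zero, which is at most $2n^{-400}$. In general it is at most $2n^{-400}+4(\delta+\delta'+\delta'')$, where $\delta,\delta',\delta''$ are the distances of the conditioned variables $V_i,V'_i,V''_i$ from uniform. By (\ref{eq:pair}), each of these distances has average at most $n^{-400}$. Jensen's inequality gives $|\Ex\,\xi_i\xi_{i_1}\xi_{i_2}\xi_{i_3}|^8\le14n^{-400}\le n^{-320}$.
\end{proof}

We do not know which indices are good. We therefore use sums over large blocks, on which the other indices have no significant effect. This yields words that have logarithmic entropy at every scale.

\begin{lemma}\label{lm:words}
For $16\le s\le n$, there is a function $z_s$ from samples to $\{0,1\}^{s^2}$ such that, for every $X$, each value of $z_s$ has probability at most $38/s$.
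\end{lemma}

\begin{proof}
Fix disjoint sets of indices $I_1,\ldots,I_s$, each of size $n^{18}$, and let $Z_j=n^{-9}\sum_{i\in I_j}\xi_i$. The word $z_s$ lists the numbers $\lfloor10Z_j\rfloor \bmod 64s$, which fit in $s^2$ bits.

Let $Y_j$ be defined like $Z_j$, but with the sum restricted to good indices, and let $Y=(Y_1,\ldots,Y_s)$. Then $|Y_j-Z_j|\le2n^{-5}$. Expanding the products and applying Lemma \ref{lm:signs}, we obtain for $j\ne j'$
\[
|\Ex Y_j^2-1|\le n^{-2},\qquad|\Ex Y_jY_{j'}|\le n^{-2},\qquad\Ex Y_j^4\le4,\qquad\Ex Y_j^2Y_{j'}^2\le1+n^{-2}.
\]
Thus the mean of $\|Y\|^2$ is within $s/n^2$ of $s$, and its variance is at most
\[
4s+s(s-1)(1+n^{-2})-s^2(1-n^{-2})^2\le6s.
\]
Call a sample \emph{regular} if $s/2\le\|Y\|^2\le3s/2$. By Chebyshev's inequality, a sample is irregular with probability at most $30/s$.

Fix a value of $z_s$ that is taken on a regular sample. Let $Y^0$ be the vector of this sample and let $u=Y^0/\|Y^0\|$. On regular samples we have $|\lfloor10Z_j\rfloor|<32s$, so the reduction modulo $64s$ loses no information. Hence every regular sample with this value of $z_s$ satisfies $|Y_j-Y_j^0|\le1/8$ for all $j$, and therefore
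\[
\langle Y,u\rangle\ge\sqrt{s/2}-\sqrt s/8\ge\sqrt s/2 .
\]
Since $\Ex\langle Y,u\rangle^2\le1+s/n^2\le2$, this event has probability at most $8/s$.
\end{proof}

It remains to pass from short words to long ones. The bits obtained at one scale select the hash function used at the next scale. To keep the number of arguments constant, two groups of samples are used in turn. This is the alternating extraction of \cite{DP07}, analysed by restricting the sources as in \cite{GS12}.

\begin{proof}[Proof of Theorem \ref{th:col}]
Let $K_j=2^{2^j}$, and let $J\geq4$ be the largest integer such that $K_J^5\le n$. Consider $4\le j\le J$ and write $K=K_j$. A \emph{seed of level $j$} is a pair $\sigma=(\alpha,\beta)$ of elements of the field of size $K^{12}$, i.e., a string of $24\cdot2^j$ bits. For a sample $t$, view the word $z_{K^5}(t)$ as a polynomial $P$ of degree less than $K^{10}$, and let $h_\sigma(t)$ consist of the first $2^j$ bits of $\beta P(\alpha)$. For a uniform $\sigma$, two distinct words have the same image with probability at most $K^{-1}+K^{-2}$.

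Let $A$ be a set of samples of probability at least $K^{-2}$, and let $p_y=\Pr[h_\sigma(t)=y\mid t\in A]$. Call $y$ \emph{frequent} if $p_y\ge1/(2K)$, and say that $\sigma$ \emph{suits} $A$ if more than half of the $K$ values $y$ are frequent. By Lemma \ref{lm:words}, each word has conditional probability at most $38K^{-3}\le K^{-2}$. Consequently
\[
\Ex_\sigma\sum_y(p_y-1/K)^2=\Ex_\sigma\sum_yp_y^2-1/K\le2K^{-2}.
\]
The sum on the left is at least $1/(8K)$ when $\sigma$ does not suit $A$, so this happens for at most a fraction $16/K$ of the seeds. As $K\ge2^{16}$, for any $96$ such sets there is a seed that suits them all.

The arguments of $f_n$ are $384$ pairs of words, and two groups of $96$ samples, numbered $0$ and $1$. The seed $\sigma_4$ records which of the pairs consist of equal words. For $4\le j\le J$, let $t_1,\ldots,t_{96}$ be the samples of group $j\bmod2$, and define
\[
\sigma_{j+1}=\bigl(h_{\sigma_j}(t_1)\oplus h_{\sigma_j}(t_2),\ \ldots,\ h_{\sigma_j}(t_{95})\oplus h_{\sigma_j}(t_{96})\bigr),
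\]
a string of $24\cdot2^{j+1}$ bits. The value of $f_n$ is $\sigma_{J+1}\bmod n$. There are $K_J^{48}>n$ strings of this length, so it suffices to show that $\sigma_{J+1}$ takes every value.

We claim that for $4\le j\le J$ one can fix the pairs, and restrict each of the $192$ samples to a set of probability at least $K_j^{-2}$, so that $\sigma_j$ is constant on the product of these sets and suits the sets of group $j\bmod2$. For $j=4$, leave the samples unrestricted and choose the pairs so as to obtain a suitable $\sigma_4$; this is possible since $|X|\ge2$.

Assume that the claim holds for $j$, and let $\sigma$ be any string of $24\cdot2^{j+1}$ bits. If two subsets of $\{0,1\}^{2^j}$ each contain more than half of the strings, then every string is the exclusive or of an element of each. We can therefore make $\sigma_{j+1}$ constantly equal to $\sigma$ by imposing a frequent value of $h_{\sigma_j}$ on each sample of group $j\bmod2$. The new sets have probability at least $K_j^{-3}/2\ge K_{j+1}^{-2}$. If $j=J$, the theorem follows. If $j<J$, take for $\sigma$ a seed of level $j+1$ that suits the sets of the other group. These sets are not modified at this step, so the claim holds for $j+1$.
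\end{proof}

\section{Simulation of verifiers by clauses}\label{sec:ver}

This section does not depend on arithmetic. We fix a finite set $\Sigma$ of predicate symbols, a finite alphabet $\Gamma$ with a distinguished letter $\gamma_0$, and integers $k,r\geq1$.

\begin{definition}
Let $M$ be a $\Sigma$-structure with nonempty domain $E$. A \emph{point} is an element of $E^k$. A \emph{labelling of length $\ell\ge1$} is a map $w:E^k\to\Gamma^\ell$. It is \emph{sparse} if it takes at most $\ell$ distinct values. The \emph{view} of a tuple $z\in E^r$ consists of the truth values of the $\Sigma$-atoms on the components of $z$, and of the labels of the $r^k$ points formed with these components.

A \emph{verifier} is a polynomial-time decidable set of views. A labelling is \emph{accepted} if all its views are in this set. A labelling by infinite words is accepted if all its truncations are.
\end{definition}

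The following theorem shows that finitely many clauses can run a verifier on longer and longer labels, until the labelling is sparse. In its statement, $p$ stands for a point, and $t,t'$ stand for tuples of some fixed length, which we call \emph{names}.

\begin{theorem}\label{th:sim}
For every verifier $\Ver$ there is a finite set $\Ax_\Ver$ of clauses without function symbols or constants, whose auxiliary predicates include $\Zero(t)$, $\Succ(t,t')$ and $\Lett_\gamma(p,t)$ for $\gamma\in\Gamma$, such that:
\begin{enumerate}
\item If $w$ is an accepted infinite labelling of $M$, then $M$ can be expanded to a model of $\Ax_\Ver$. Moreover, there is a partial map $\nu$ from names to $\dN$ such that in this model $\Zero(t)$ means $\nu(t)=0$, $\Succ(t,t')$ means $\nu(t')=\nu(t)+1$, and $\Lett_\gamma(p,t)$ means that $\gamma=w(p)_{\nu(t)}$, or that $\gamma=\gamma_0$ if $\nu(t)$ is undefined.
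\item Every finite model of $\Ax_\Ver$ has an accepted sparse labelling $w$. Moreover, if $\ell$ is its length, there are names $q_0,\ldots,q_{\ell-1}$ such that $\Zero(q_0)$, all $\Succ(q_i,q_{i+1})$ and all $\Lett_{w(p)_i}(p,q_i)$ hold.
\end{enumerate}
\end{theorem}

We begin with the definition of names. Choose an integer $C\ge1$ such that $|\Gamma|\le2^C$, and apply Theorem \ref{th:col} with $c=C+1$. Arguments of $f_n$ that have fewer than $n$ letters are padded with $\gamma_0$. We write $w(p)|_d$ for the prefix of length $d$ of $w(p)$, and extend this notation componentwise to tuples of points.

\begin{definition}
A name is a tuple $t=(p,p',\bar p_1,\bar p_2)$, where $p,p'$ are points and $\bar p_1,\bar p_2$ are $a$-tuples of points. It \emph{denotes $0$} if $p=p'$. Given a labelling $w$ of length at least $\ell\ge1$, it \emph{denotes $\ell$} if there is a least $d\le\ell$ such that $w(p)|_d\ne w(p')|_d$, and
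\[
f_{Cd}\bigl(w(\bar p_1)|_d\bigr)=j\quad\text{and}\quad f_{2^{j+1}}\bigl(w(\bar p_2)|_d\bigr)=\ell,\qquad\text{where }j=\lfloor\log\ell\rfloor .
\]
\end{definition}

A name denotes at most one number, because it determines $d$, then $j$, then $\ell$. Whether it denotes $\ell\geq1$ can be decided in polynomial time from the first $\ell$ letters of the labels of its points.

\begin{lemma}\label{lm:name}
If a labelling of length $\ell$ is not sparse, then some name denotes $\ell$.
\end{lemma}

\begin{proof}
Let $m>\ell$ be the number of labels. Let $d$ be least such that the set $X$ of their prefixes of length $d$ has $m$ elements. Then $1\le d\le\ell$, and by minimality there are points $p,p'$ whose labels have the same prefix of length $d-1$ but not of length $d$. Let $j=\lfloor\log\ell\rfloor$. From $\ell<m\le2^{Cd}$ we get $j<Cd$, and clearly $d\leq\ell<2^{j+1}$. Since $m\ge2$, we have $m^c\ge Cm>Cd$ and $m^c\ge2m>2^{j+1}$. Theorem \ref{th:col}, applied twice to padded copies of $X$, provides $\bar p_1$ and $\bar p_2$.
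\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sim}]
The set $\Ax_\Ver$ first contains the following clauses, where $t,q,q'$ range over names:
\[
\begin{array}{c}
\bigvee_{\gamma\in\Gamma}\Lett_\gamma(p,t),\qquad\Zero(p,p,\bar p_1,\bar p_2),\qquad\Zero(t)\to\Leq(t,t),\\[1mm]
\Succ(q,q')\to\Leq(q',q'),\qquad\Leq(t,q)\wedge\Succ(q,q')\to\Leq(t,q').
\end{array}
\]
A tuple of labels of length $\ell$ is regarded as a word of length $\ell$ over a power of $\Gamma$. We consider finitely many polynomial-time languages, each with a \emph{parameter} $z$ that determines a tuple of points.
\begin{itemize}
\item The parameter of $\mathcal L_0$ is a name. This language contains the tuples of labels of length $\ell$ for which the name denotes $\ell$.
\item For each assignment $\tau$ of truth values to the $\Sigma$-atoms on $r$ variables, the parameter of $\mathcal L_\tau$ is an $r$-tuple. This language contains the tuples of $r^k$ labels that form with $\tau$ a view outside $\Ver$.
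\end{itemize}
For each language, take the clauses given by Theorem \ref{th:datalog}, with their own derived predicates, and transform them as follows. Each variable becomes a name, and each derived predicate, including $\Goal$, receives the additional arguments $z$ and $q$. The atoms $\mathsf{First}(t)$, $\mathsf{Last}(t)$ and $\mathsf{Next}(t,t')$ become $\Zero(t)$, $\Leq(q,t)$ and $\Succ(t,t')$. An atom $\mathsf Q_{(\gamma_1,\gamma_2,\ldots)}(t)$ becomes $\bigwedge_i\Lett_{\gamma_i}(p_i,t)$, where $p_1,p_2,\ldots$ are the points of $z$. Each clause receives the premise $\Leq(q,q)$, and a premise $\Leq(t,q)$ for each name $t$ that replaces one of its variables. We add all these clauses to $\Ax_\Ver$, together with
\[
\Goal_0(t,q)\to\Succ(q,t)\qquad\text{and}\qquad\tau(z)\wedge\Goal_\tau(z,q)\to\bot\quad\text{for each }\tau,
\]
where $\tau(z)$ is the conjunction of literals that describes $\tau$.

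(1) Let $\nu(t)$ be the number denoted by $t$, if there is one. Interpret $\Zero$, $\Succ$ and $\Lett_\gamma$ as stated, and let $\Leq(t,q)$ mean that $\nu(t)\le\nu(q)$, both being defined. Let a derived atom $R(z,q,t_1,\ldots,t_h)$ be true if $\nu(q)$ is defined, $\nu(t_i)\le\nu(q)$ for all $i$, and $R(\nu(t_1),\ldots,\nu(t_h))$ is derivable on the labels of $z$ truncated to length $\nu(q)+1$. Under the added premises, every transformed atom has the truth value of the original atom on this word, so the transformed clauses hold. The clause on $\Goal_0$ holds by the definition of $\nu$, and those on $\Goal_\tau$ hold because $w$ is accepted. The first five clauses are immediate.

(2) In a finite model, choose for all $p,t$ a letter $\gamma(p,t)$ such that $\Lett_{\gamma(p,t)}(p,t)$ holds. Call $q_0,\ldots,q_{\ell-1}$ a \emph{chain} if $\Zero(q_0)$ and all $\Succ(q_i,q_{i+1})$ hold; its members need not be distinct. A chain of length $1$ exists. A chain defines the labelling $w(p)_i=\gamma(p,q_i)$, and it satisfies $\Leq(q_i,q_{\ell-1})$ for all $i$.

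Replacing each position $i$ by $q_i$ and taking $q=q_{\ell-1}$ turns any derivation on the labels of $z$ into a sequence of atoms that are true in the model. Hence $\Goal(z,q_{\ell-1})$ holds whenever these labels are in the corresponding language. It follows that $w$ is accepted. If $w$ is not sparse, then Lemma \ref{lm:name} gives a name $t$ such that $\Goal_0(t,q_{\ell-1})$ holds, and the chain can be extended by $t$. Every labelling of length $|E|^k$ is sparse, so this process stops at a sparse labelling.
\end{proof}

\section{Labellings of inequality systems}\label{sec:lab}

We now let $\Sigma$ consist of $<$, a ternary predicate $\Add$ and a binary predicate $\Unit$. In $\dZ$ and in $\dQ$, the atom $\Add(x,y,z)$ means $x+y=z$, and $\Unit$ holds only of $(0,1)$.

In a $\Sigma$-structure with domain $E$, an \emph{edge} is a pair $e=(u,v)$ such that $u<v$. If $g$ is a map from $E$ to an abelian group, we write $g(e)$ for $g(v)-g(u)$. The map $g$ is \emph{additive} if $g(x)+g(y)=g(z)$ whenever $\Add(x,y,z)$ holds.

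We define an infinite labelling of $\dZ$, with $k=4$. The \emph{digit of rank $i\in\dZ$ in base $b$} of a rational number $\theta$ is $\lfloor\theta/b^i\rfloor\bmod b$. The letter of index $i$ in the label of $(x,y,u,v)$ has four components:
\begin{itemize}
\item a bit, which is set if $y-x\le v-u$;
\item the digits of ranks $i$ and $-i-1$ of $x/(v-u)$ in base $8$ if $u<v$, and zeros otherwise;
\item a \emph{flag}, which is set if $0<v-u\le8^{i+1}$;
\item the digit of rank $i$ of $x$ in base $64$.
\end{itemize}
We take for $\gamma_0$ a letter whose flag is not set.

Consider now an arbitrary labelling of length $\ell$ of an arbitrary $\Sigma$-structure, and let $L=8^\ell$. For all elements $x$ and edges $e=(u,v)$ and $e'=(u',v')$, we read the following data from it. The last column gives their meaning in the labelling of $\dZ$.
\[
\begin{array}{lll}
\text{Datum}&\text{Read from}&\text{Meaning in }\dZ\\\hline
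e'\preceq e&\text{the first bit of }(u',v',u,v)&v'-u'\le v-u\\
\rho_e(x)\in\dZ/L^2\dZ&\text{the $2\ell$ digits in base $8$ of }(x,x,u,v)&\lfloor Lx/(v-u)\rfloor\bmod L^2\\
e\text{ is \emph{short}}&\text{the last flag of }(u,v,u,v)&0<v-u\le L\\
\mu(x)\in\dZ/L^2\dZ&\text{the $\ell$ digits in base $64$ of }(x,x,x,x)&x\bmod L^2
\end{array}
\]

\begin{definition}
The verifier $\Ver_\dZ$, with $r=6$, checks the following conditions for all edges $e,e'$, and all edges $o$ that satisfy $\Unit$. Numerical conditions are read modulo $L^2$.
\begin{description}
\item[(V1)] The relation $\preceq$ is a total preorder on edges.
\item[(V2)] If $\Add(x,y,z)$, then $\rho_e(z)-\rho_e(x)-\rho_e(y)\in\{0,1\}$.
\item[(V3)] $\rho_e(e)=L$, and if $e'\preceq e$, then $\rho_e(e')\in\{0,\ldots,L\}$.
\item[(V4)] If $\rho_e(o)\ne0$ and $e'\preceq e$, then $e'$ is short.
\item[(V5)] The map $\mu$ is additive, $\mu(o)=1$, and $\mu(e)\in\{1,\ldots,L\}$ if $e$ is short.
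\end{description}
\end{definition}

\begin{proposition}\label{prop:accept}
The labelling of $\dZ$ is accepted by $\Ver_\dZ$.
\end{proposition}

\begin{proof}
Conditions (V2) and (V3) follow from $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\le\lfloor\alpha+\beta\rfloor\le\lfloor\alpha\rfloor+\lceil\beta\rceil$. For (V4), we have $\rho_e(o)=\lfloor L/(v-u)\rfloor$, which is zero unless $v-u\le L$. Conditions (V1) and (V5) are immediate.
\end{proof}

In the rest of this section, $M$ is a finite $\Sigma$-structure with domain $E$, equipped with a sparse labelling of length $\ell$ that satisfies (V1)--(V3). We identify $E$ with the canonical basis of $\dQ^E$. The \emph{vector} of an edge $e=(u,v)$ is $[e]=v-u$, and the \emph{relations} are the vectors $\pm(x+y-z)$ such that $\Add(x,y,z)$ holds.

A linear contradiction in $M$ may have coefficients far larger than $L$. The next lemma uses sparseness to replace it by one with small coefficients. The argument is akin to the rectification of small subsets of cyclic groups \cite{BLR98}.

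\begin{lemma}\label{lm:cone}
For every edge $e$, the vector $-[e]$ is not a nonnegative combination of relations, of vectors $[e']$ with $e'\preceq e$, and of vectors $\pm[e']$ with $\rho_e(e')=0$.
\end{lemma}

\begin{proof}
Assume that it is. The set $R=\rho_e(E)$ has at most $\ell$ elements. Apply the linear map $\dQ^E\to\dQ^R$ that sends $x$ to the basis vector indexed by $\rho_e(x)$. The vectors of the third kind are sent to $0$, and the others to integer vectors of Euclidean norm at most $3$.

Let $b_0$ be the image of $[e]$. By Carath\'eodory's theorem, $-b_0$ is a nonnegative combination of linearly independent images $b_1,\ldots,b_j$ of vectors of the first two kinds, where $j\le\ell$. By Cramer's rule and Hadamard's inequality, there are integers $\lambda_i$ such that
\[
\lambda_0b_0+\cdots+\lambda_jb_j=0,\qquad\lambda_0\ge1,\qquad0\le\lambda_i\le3^\ell .
\]
Now apply the homomorphism $\dZ^R\to\dZ/L^2\dZ$ that sends each basis vector to its index. By (V2) and (V3), it sends $b_0$ to $L$, and every other $b_i$ to the class of an integer in $[-1,L]$. So some integer between $L-\ell3^\ell$ and $(\ell+1)3^\ell L$ is divisible by $L^2$. This is impossible, because $(\ell+1)3^\ell\le6^\ell<L$.
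\end{proof}

We deduce that the inequalities of $M$ are consistent over $\dQ$, and that the edges that are not short can be lengthened at will.

\begin{lemma}\label{lm:dir}
Let $o$ be an edge of $M$ that satisfies $\Unit$.
\begin{enumerate}
\item There is an additive map $g:E\to\dQ$ such that $g(o)=1$, and $g(e)>0$ for every edge $e$.
\item If (V4) holds, then there is an additive map $h:E\to\dZ$ such that $h(o)=0$, $h(e)\ge0$ for every edge $e$, and $h(e)>0$ for every edge $e$ that is not short.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (2). Let $H$ be the cone of additive maps $E\to\dQ$ that vanish on $o$ and are nonnegative on all edges. Call an edge \emph{tight} if every map of $H$ vanishes on it; in particular, $o$ is tight. By adding one witness for each other edge and clearing denominators, we obtain an integer-valued $h\in H$ that is positive on all edges that are not tight. It remains to show that tight edges are short.

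Let $e$ be a greatest tight edge for $\preceq$. By Farkas' lemma, $-[e]$ is a nonnegative combination of relations, of $\pm[o]$, and of vectors of edges. Applying $h$ to this identity shows that only tight edges have a positive coefficient, and these edges satisfy $e'\preceq e$. By Lemma \ref{lm:cone}, we must have $\rho_e(o)\ne0$. By (V4), all tight edges are short.

For (1), repeat the argument without requiring the maps of $H$ to vanish on $o$. The vectors $\pm[o]$ are then no longer needed as separate generators, so Lemma \ref{lm:cone} shows that no edge is tight. Thus $h$ is positive on all edges, and we take $g=h/h(o)$.
\end{proof}

\section{Completeness of the instantiation scheme}\label{sec:main}

We can now define the axioms. The set $\Ax_0$ links terms to the predicates of $\Sigma$:
\[
\begin{array}{c}
\Add(x,y,x+y),\qquad\Add(x,-x,0),\qquad\Add(0,0,0),\qquad\Add(x,y,z)\to x+y\iseq z,\\[1mm]
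\Unit(0,1),\qquad0<1,\qquad x<y\ \vee\ x\iseq y\ \vee\ y<x .
\end{array}
\]
The set $\Ax_1$ uses equations to certify that short edges have positive length. It involves one auxiliary function symbol $\varphi$, of integer range. Numerals and multiplication by $8$ abbreviate sums, and there is one clause (P3) for each letter $\gamma$ whose flag is set.
\[
\begin{array}{rcll}
\Zero(t)&\to&u+1+\varphi(u,v,t)\iseq v&\text{(P1)}\\[1mm]
\Succ(t,t')&\to&\bigvee_{d=0}^7\ \varphi(u,v,t)\iseq8\,\varphi(u,v,t')+d&\text{(P2)}\\[1mm]
\Lett_\gamma((u,v,u,v),t)&\to&\bigvee_{d=0}^7\ \varphi(u,v,t)\iseq d&\text{(P3)}
\end{array}
\]
We let $\Ax=\Ax_0\cup\Ax_1\cup\Ax_{\Ver_\dZ}$. This set is finite.

\begin{proposition}\label{prop:sound}
The structure $(\dZ,0,1,+,-,<)$ can be expanded to a model of $\Ax$.
\end{proposition}

\begin{proof}
The clauses of $\Ax_0$ are true in $\dZ$. By Proposition \ref{prop:accept} and Theorem \ref{th:sim}(1), some expansion satisfies $\Ax_{\Ver_\dZ}$. Let $\varphi(u,v,t)=\lfloor(v-u-1)/8^{\nu(t)}\rfloor$ if $\nu(t)$ is defined, and $\varphi(u,v,t)=0$ otherwise. Then (P1) and (P2) hold. The premise of (P3) implies that $\nu(t)$ is defined and that $0\le v-u-1<8^{\nu(t)+1}$, so (P3) holds as well.
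\end{proof}

Let $I$ be a model of $S\cup\Ax_0[S]$. We denote by $M_I$ the restriction of its predicates to the finite set $E=\{I(t)\mid t\in T(S)\}$, and by $o$ the edge $(I(0),I(1))$. A \emph{solution} of $M_I$ is an additive map $g:E\to\dQ$ that is positive on all edges and satisfies $g(o)=1$.

\begin{lemma}\label{lm:transport}
If $g$ is a solution of $M_I$, then $S$ has a $\dQ$-model in which each $t\in T(S)$ has the value $g(I(t))$. If $g$ is integer-valued, then $S$ has a $\dZ$-model.
\end{lemma}

\begin{proof}
Any two distinct elements of $E$ form an edge in some direction. Hence $g$ is injective, and $x<y$ holds in $M_I$ exactly when $g(x)<g(y)$. By the clauses on $\Add$, the map $t\mapsto g(I(t))$ sends $0$ to $0$ and $1$ to $1$, and it respects the sums and opposites that occur in $T(S)$. Keep the other sorts unchanged, transport the uninterpreted symbols along $g$ on the tuples of arguments that occur in $S$, and extend them arbitrarily. Every atom of $S$ then has the same truth value as in $I$.
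\end{proof}

We obtain the main result of the paper. Its first part treats bounded and unbounded directions separately, an idea that is also used in \cite{Bro18}.

\begin{theorem}\label{th:main}
Let $S$ be a problem.
\begin{enumerate}
\item $S$ has a $\dZ$-model if and only if $S\cup\Ax[S]$ has an equational model.
\item If $S$ is bounded, then $S$ has a $\dZ$-model if and only if $S\cup\Ax[S]$ has a model.
\end{enumerate}
\end{theorem}

\begin{proof}
Both direct implications follow from Proposition \ref{prop:sound}. Conversely, let $I$ be a model of $S\cup\Ax[S]$. The clauses of $\Ax$ hold in $I$ for all values of their variables in $E$. In particular, $M_I$ is a finite model of $\Ax_{\Ver_\dZ}$. Take the accepted sparse labelling and the names $q_0,\ldots,q_{\ell-1}$ given by Theorem \ref{th:sim}(2), and the maps $g$ and $h$ given by Lemma \ref{lm:dir}. By Lemma \ref{lm:transport}, it suffices to find an integer-valued solution of $M_I$.

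(1) Assume that $I$ is equational. Then $E\subseteq\dZ$, and the inclusion $\iota:E\to\dZ$ is additive and satisfies $\iota(o)=1$. Let $e=(u,v)$ be a short edge. By (P3), the integer $\varphi(u,v,q_{\ell-1})$ is nonnegative in the usual ordering. By (P2) and downward induction on $i$, so is each $\varphi(u,v,q_i)$. By (P1), we get $\iota(e)\ge1$.

Thus $\iota$ is positive on short edges, while $h$ is nonnegative on these edges and positive on all the others. For a large enough integer $\lambda$, the map $\iota+\lambda h$ is an integer-valued solution.

(2) Assume that $S$ is bounded. For every integer $\lambda\ge0$, the map $g+\lambda h$ is a solution. By Lemma \ref{lm:transport} and boundedness, $h=0$, so that all edges are short. Every element of $E$ other than $I(0)$ forms an edge with $I(0)$, and $\mu(I(0))=0$. By (V5), each $\mu(x)$ is therefore the class of an integer $g'(x)\in[-L,L]$. Since $3L<L^2$, the congruences in (V5) hold for $g'$ as equalities in $\dZ$. Hence $g'$ is an integer-valued solution.
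\end{proof}

\begin{example}
Let $S=\{a<b,\ b<a+1\}$. This problem is not bounded, and it has equational models, since $<$ may be interpreted freely. Suppose that one of them satisfies $\Ax[S]$. The map $h$ of Lemma \ref{lm:dir} has the same value on $a$ and $a+1$, so it vanishes on the edges $(a,b)$ and $(b,a+1)$. Both edges are then short, and the equations of $\Ax_1$ force $b-a\ge1$ and $a+1-b\ge1$, a contradiction.
\end{example}

\subsubsection*{Summary.}

A problem $S$ is decided as follows.
\begin{enumerate}
\item Instantiate the variables of $\Ax$ by the terms of $T(S)$. This produces polynomially many ground clauses.
\item Declare $<$ uninterpreted, and pass $S\cup\Ax[S]$ to an SMT solver for linear equations over $\dZ$ with uninterpreted symbols. If $S$ is bounded, a solver for uninterpreted symbols suffices.
\end{enumerate}
The set $\Ax[S]$ depends only on $T(S)$. It grows monotonically with $S$, and it is unchanged when equations between terms of $S$ are added. Requirements of this kind are imposed in \cite{EP10} on schemes that are to be combined.

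\section{Applications}

\subsubsection*{Instantiation modulo integers.}

The procedures of \cite{BMS06,EP10,HVW17} reduce quantified formulas, for instance on arrays with integer indices, to equisatisfiable ground problems over linear integer arithmetic with uninterpreted symbols. Theorem \ref{th:main}(1) applies to their output, since it puts no restriction on the profiles of these symbols. After one more round of instantiation, the only arithmetic reasoning that these procedures require is on equations and disequations.

\subsubsection*{Rational arithmetic.}

Over $\dQ$, the first half of the construction is sufficient.

\begin{corollary}
There is a finite set of clauses $\Ax_\dQ$ such that a problem $S$ has a $\dQ$-model if and only if $S\cup\Ax_\dQ[S]$ has a model.
\end{corollary}

\begin{proof}
Keep only the first two components of the letters, and let $\Ver_\dQ$ check (V1)--(V3). These components are defined on $\dQ$, and the resulting labelling is accepted, as in Proposition \ref{prop:accept}. Take $\Ax_\dQ=\Ax_0\cup\Ax_{\Ver_\dQ}$, and apply Theorem \ref{th:sim} and Lemmas \ref{lm:dir}(1) and \ref{lm:transport}.
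\end{proof}

\subsubsection*{Elimination of the equation solver.}

Say that a set of clauses $\Ax'$ \emph{decides} a problem $S$ if $S\cup\Ax'[S]$ has a model exactly when $S$ has a $\dZ$-model. The next corollary shows that inequalities play no role in the question of whether all of linear integer arithmetic can be decided in this way.

\begin{corollary}\label{cor:equiv}
Some finite set of clauses decides all problems if and only if some finite set of clauses decides all problems that do not contain the symbol $<$.
\end{corollary}

\begin{proof}
The direct implication is trivial. Conversely, let $\Ax'$ decide the problems without $<$. After renaming, we may assume that $\Ax'$ contains neither $<$ nor the auxiliary symbols of $\Ax$. Let $S$ be any problem, and regard $S_1=S\cup\Ax[S]$ as a problem in which $<$ is an uninterpreted predicate. By Theorem \ref{th:main}(1), $S$ has a $\dZ$-model if and only if $S_1\cup\Ax'[S_1]$ has a model.

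The set $T(S_1)$ consists of the instances by $T(S)$ of the finitely many terms that occur in $\Ax$, variables included. Let $\Ax''$ be obtained by replacing the variables of $\Ax'$ by variable-disjoint copies of these terms, in all possible ways. Then $\Ax''[S]=\Ax'[S_1]$, so the finite set $\Ax\cup\Ax''$ decides $S$.
\end{proof}

\section{Discussion}

We have shown that the ordering of the integers has a finite axiomatization for which instantiation by input terms is complete modulo linear equations, and complete without any arithmetic solver on bounded problems. The fact that arithmetic has infinitely many axioms in its own signature is therefore not, in itself, an obstacle to instantiation. Theorem \ref{th:sim} does not mention arithmetic, and it may apply to other theories whose models can be approximated digit by digit.

The main question we leave open is that of Corollary \ref{cor:equiv}. Our axioms inspect polynomially many digits. An unbounded system of equations may be unsolvable only because of an exponentially large prime, which no bounded group of its unknowns reveals. For this reason we expect that the equation solver cannot be removed in general, but we have no proof. Another question concerns the size of $\Ax$, which encodes extractors through Turing machines and is not suitable for implementation. A more direct proof of Theorem \ref{th:col} would be a first step towards axioms with few variables.

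\end{document}
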